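# Extrapolating Lower Bounds on Cross-Entropy Loss from Subsampled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The smallest cross-entropy loss that any classifier can attain against a test-time adversary is determined by the conflict graph of the dataset. This lower bound tends to grow as data are added, so its value on a sample can badly understate the difficulty of a task. We ask how much of the bound for $N$ points can be recovered from a random fraction $p$ of them, with no assumption on the data, the dimension or the adversary. When $p=o(1/\log N)$, an almost perfectly classifiable dataset cannot be told from a hopeless one. When $p$ is a large constant times $1/\log N$, we recover the bound within a factor of $2$, up to a small additive error. We prove that the factor $2$ is optimal, even for Euclidean perturbations and for $p=(\log N)^{-1+o(1)}$. The same results hold for the $0$–$1$ loss. In particular, $n$ samples from any distribution certify half of the lower bound that order $n\log n$ samples would give.

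## 1 Introduction

Classifier-agnostic lower bounds separate the failures of a robust training method from the difficulty of its task. For two classes, Bhagoji, Cullina, Sehwag and Mittal (2021) showed that the optimal adversarial cross-entropy loss is the value of a convex program on the *conflict graph*. This graph joins differently labelled points that the adversary can make identical. In their subsampling experiments the bound rises with the number of samples. On high-dimensional Gaussian data it remains far below the population value.

Solving the convex program is only one way to use a sample. The conflicts that were observed also carry information about those that were missed. This suggests the following question:

*How much of the lower bound for a large dataset can be certified from a small part of it?*

Solving the program on a fraction $p$ of the data can lose a factor of $1/p$. This happens when the conflict graph is a perfect matching, since a retained point keeps its partner with probability $p$. Without an adversary, the conflict graph is a disjoint union of complete bipartite graphs. The question is then one of entropy estimation, where a fraction of order $1/\log N$ is known to suffice (Valiant and Valiant, 2011). With an adversary, every bipartite graph can occur, and the loss no longer splits into a sum over symbols.

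We show that the rate $1/\log N$ survives at the price of a factor of exactly $2$. Our estimator uses one part of the sample to remove the dense regions of the graph. With another part, it estimates the size of a random matching in what remains. To show that the factor cannot be improved, we attach a random walk to each data point and build two datasets with indistinguishable subsamples. The loss of one depends on the endpoints of the walks, and the loss of the other on their extremes. The reflection principle then gives the factor $2$.

### 1.1 Summary of Contributions

**An estimator for every dataset and adversary:** A fraction $O(1/\log N)$ of the data determines the optimal cross-entropy and $0$–$1$ losses within a factor of $2$ (Theorem 1). This yields assumption-free lower bounds on the population loss (Corollary 1).

**Optimality of the factor:** No estimator achieves a factor of $2-\epsilon$, even with a small power of $\log N$ times as much data and unlimited computation (Theorem 2).

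**Optimality of the sampling rate:** Below order $1/\log N$, no nontrivial guarantee is possible (Theorem 3).

## 2 Lower Bounds from a Subsample

In this section we state the estimation problem and reduce it to estimating matching numbers. Logarithms are natural.

### 2.1 Problem formulation

A dataset consists of $N$ points with labels in $\{-1,1\}$.

**Test-time adversary:** The adversary may move a point $x$ anywhere in a nonempty set $\mathcal N(x)$. The conflict graph $G$ has one vertex per data point, and its parts $\mathcal A$ and $\mathcal B$ are the classes $1$ and $-1$. Points in different classes are adjacent when their sets $\mathcal N(\cdot)$ intersect.

**Optimal losses:** By Lemma 1 and Theorem 1 of Bhagoji et al. (2021), the smallest total robust loss of any classifier is

$$
L(G)=\min\Big\{\sum_v \ell(q_v):\ 0\le q_v\le1,\ \ q_u+q_v\le 1\text{ for every edge }uv\Big\}. \tag{1}
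$$

The choice $\ell(q)=-\log q$ gives the cross-entropy bound $L_{\rm CE}$. The choice $\ell(q)=1-q$ gives the $0$–$1$ bound, which equals the matching number $\nu(G)$ by König's theorem. Let $F(a,b)=\min_q\{a\ell(q)+b\ell(1-q)\}$, the value of (1) on a complete bipartite graph with parts of sizes $a$ and $b$. For the two losses,

$$
F_{\rm CE}(a,b)=a\log\frac{a+b}{a}+b\log\frac{a+b}{b},\qquad F_{0\text{–}1}(a,b)=\min(a,b).
$$

Statements about $L$ and $F$ without a subscript apply to both losses.

**Subsampling:** Each point is retained independently with probability $p$. An estimator knows $N$, $p$ and the adversary, and sees the retained points with their labels.

**Definition 1.** An estimator $T$ is *$(\kappa,\delta)$-accurate* if, for every dataset, with probability at least $1-\delta$,

$$
L(G)/\kappa-\delta N\le T\le L(G)+\delta N .
$$

**Problem statement:** We seek the smallest order of $p$ at which some finite factor $\kappa$ is achievable for every $\delta>0$, and the best factor at that rate.

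### 2.2 Cross-entropy as a sum of matching numbers

Let $G^{a,b}$ be obtained from $G$ by replacing each vertex of $\mathcal A$ with $a$ copies and each vertex of $\mathcal B$ with $b$ copies. The next lemma combines the block structure of the optimum (Bhagoji et al., 2021, Lemma 5) with the representation of log-loss as a mixture of cost-sensitive losses (Schervish, 1989).

**Lemma 1 (Reduction to matchings).** *For every integer $Q\ge2$,*

$$
\Big|L_{\rm CE}(G)-\sum_{j=1}^{Q-1}\frac{\nu(G^{Q-j,\,j})}{j(Q-j)}\Big|\le \frac{3N}{Q}.
$$

*Proof.* Let $q$ be optimal in (1). The KKT conditions give weights $z_e\ge0$, supported on tight edges, with $\sum_{e\ni v}z_e=1/q_v$ at every non-isolated vertex. Put $u_v=q_v$ on $\mathcal A$ and $u_v=1-q_v$ on $\mathcal B$. An edge from $v\in\mathcal A$ to $v'\in\mathcal B$ has $u_v\le u_{v'}$, with equality on the support of $z$.

Suppose $n_u$ vertices have the value $u\in(0,1)$. Summing $z$ from each side shows that $un_u$ of them lie in $\mathcal A$, and that the total weight on their edges is $n_u$. Hence $L_{\rm CE}(G)=\sum_vF_{\rm CE}(u_v,1-u_v)$.

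Spread the weight $z_e\min(au,b(1-u))$ evenly over the copies of each edge $e$ at value $u$. This gives a fractional matching of $G^{a,b}$. A vertex cover of the same size consists of the copies of those $v\in\mathcal A$ with $au_v<b(1-u_v)$ and those $v\in\mathcal B$ with $au_v\ge b(1-u_v)$. Thus $\nu(G^{a,b})=\sum_v\min(au_v,b(1-u_v))$.

The sum in the lemma therefore equals $\sum_vQ^{-1}\sum_j\phi_{u_v}(j/Q)$, where $\phi_u(t)=\min\big(\frac ut,\frac{1-u}{1-t}\big)$. This function is unimodal with values in $[0,1]$, and its integral over $(0,1)$ is $F_{\rm CE}(u,1-u)$. Each Riemann sum has error at most $3/Q$. ∎

## 3 Estimating the Lower Bound within a Factor of Two

### 3.1 Algorithm overview

For $\lambda\ge1$, draw a random matching $\mathcal M$ of a graph $\Gamma$ with probability proportional to $\lambda^{|\mathcal M|}$. Write $\mu_\lambda(\Gamma)=\mathbb E|\mathcal M|$. Lemma 3 below provides a statistic $\Phi$ that estimates $\mu_\lambda(\Gamma)$ from a subsample of rate $s$, provided all degrees are at most $2\log N/s$. The algorithm enforces this condition by first removing vertices.

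> **Algorithm 1: PeelAndCount$(s,\lambda)$**
>
> 1. Give each vertex an independent Poisson clock of rate $1$, and run the clocks for time $s$.
> 2. Whenever a vertex that is still present rings, remove all its neighbors. Let $K$ be the final set of removed vertices, and let $\Gamma=G-K$.
> 3. Take an independent subsample $S$ of rate $s$.
> 4. Return $|K\cap S|/(2s)+\Phi(\Gamma[S])$, with $\Phi$ clipped to $[0,N]$.

The output depends only on the graph induced by $S$ and the vertices that ring. Each vertex rings with probability at most $s$.

One subsample of rate $p$ can be turned into $t$ independent subsamples of rate $p/t$. Indeed, if a vertex has $t$ independent coins of bias $p/t$, some coin lands heads with probability at most $p$. This event can be coupled to imply that the vertex was retained. The same device gives subsamples of $G^{a,b}$.

### 3.2 Proof of accuracy

**Theorem 1 (Factor two).** *There is an absolute constant $C$ with the following property. For $0<\delta\le1/2$ and $\delta^{-C}/\log N\le p\le1$, each of the two losses has a $(2,\delta)$-accurate estimator, for every adversary.*

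The proof uses two lemmas. The first concerns the quantity that Algorithm 1 estimates,

$$
\Theta(G)=\mathbb E\big[\,|K|/2+\mu_\lambda(\Gamma)\,\big].
$$

Its treatment of $K$ is a stopped version of Veldt's (2022) analysis of the random greedy independent set.

**Lemma 2 (Peeling).** *We have $(1-1/\lambda)\,\nu(G)/2\le\Theta(G)\le\nu(G)$. If $G$ has at most $N$ vertices, then with probability at least $1-1/N$ all degrees in $\Gamma$ are at most $2\log N/s$.*

*Proof.* Let $x_e$ be the expected time in $[0,s]$ during which both ends of $e$ are present. A vertex is removed at a rate equal to its current degree, so $\sum_{e\ni v}x_e=\Pr(v\in K)$. Draw $\mathcal M$ in $\Gamma$. The weights $x_e+\Pr(e\in\mathcal M)$ have total $\Theta(G)$, and their sum at $v$ is

$$
y_v=\Pr(v\text{ is removed or matched})\le1 .
$$

They form a fractional matching of a bipartite graph, so $\Theta(G)\le\nu(G)$.

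For an edge $uv$, both ends are present and unmatched with probability $\Pr(uv\in\mathcal M)/\lambda$. Hence $y_u+y_v\ge1-1/\lambda$. Summing over a maximum matching gives $(1-1/\lambda)\nu(G)\le\sum_vy_v=2\Theta(G)$.

Let $d_t$ be the degree of $v$ at time $t$. The process $\mathbf 1\{v\text{ is present}\}\exp(\int_0^td_{t'}\,dt')$ is a martingale of mean $1$, and $d_t$ is nonincreasing. So $v$ survives with degree above $2\log N/s$ with probability at most $N^{-2}$. ∎

**Lemma 3 (Estimating a random matching).** *There is an absolute constant $C_0$ with the following property. Let $0<\gamma\le1/2$, $\lambda\ge1$ and $C_0\lambda/(\gamma^2\log N)\le s\le1$. There is a statistic $\Phi$ such that*

$$
\mathbb E\,|\Phi(\Gamma[S])-\mu_\lambda(\Gamma)|\le2\gamma N
$$

*for every graph $\Gamma$ with at most $N$ vertices and degrees at most $2\log N/s$.*

The proof is in Appendix A.

*Proof of Theorem 1.* Take $\lambda=1/\gamma$ and $s$ as in Lemma 3. Given $K$, the variable $|K\cap S|/s$ has mean $|K|$ and variance at most $N/s$. By Lemmas 2 and 3, one run of Algorithm 1 differs from $|K|/2+\mu_\lambda(\Gamma)\in[0,N]$ by $O(\gamma N)$ in expected absolute value. The average of $R=\lceil\gamma^{-2}\rceil$ independent runs thus differs from $\Theta(G)$ by $O(\gamma N)$ in the same sense. Its expected distance from $[\nu(G)/2,\nu(G)]$ is $O(\gamma N)$.

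For cross-entropy, take $Q=\lceil\gamma^{-1/2}\rceil$. Apply this estimator to each $G^{Q-j,j}$, with $QN$ in place of $N$. Combine the results using the coefficients of Lemma 1, which are positive and sum to at most $1$. The expected distance from $[L_{\rm CE}(G)/2,L_{\rm CE}(G)]$ is $O(\gamma QN+N/Q)=O(\sqrt\gamma N)$.

Choose $\gamma$ to be a small constant times $\delta^4$ and apply Markov's inequality. All runs can be generated from one subsample of rate $2RQ^2s$. For the smallest allowed $s$, this is at most $\delta^{-C}/\log N$. ∎

### 3.3 Population-level bounds

Now draw points independently from any distribution, assuming that the conflict relation and the robust losses are measurable. Let $L^*$ be the optimal population loss. Let $\bar L_N=L(G)/N$ be the bound computed from the first $N$ points.

**Corollary 1.** *For every $\delta>0$ there are $c>0$ and $n_0$, independent of the distribution and the adversary, with the following property. Let $n\ge n_0$ and $N=\lfloor cn\log n\rfloor$. Some statistic $T$ of the first $n$ points satisfies, with probability at least $1-\delta$,*

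$$
\bar L_N/2-\delta\le T\le\min(\bar L_N,L^*)+\delta .
$$

*Proof.* Draw $m\sim\mathrm{Bin}(N,p)$ with $p=n/(2N)$. With probability tending to one, $m\le n$. By exchangeability, the first $m$ points form a subsample of rate $p$ of the unordered dataset. For small $c$, Theorem 1 applies with accuracy $\delta/2$.

It remains to show that $\bar L_N\le L^*+\delta/2$ with high probability. Mix a near-optimal classifier with a small multiple of the uniform prediction, so that its loss is bounded in terms of $\delta$. Its empirical loss is at least $\bar L_N$, and Hoeffding's inequality applies. ∎

### 3.4 Complexity analysis

Peeling takes polynomial time. The statistic $\Phi$ is a sum over walks of length $O(\log N)$ in $\Gamma[S]$, whose degrees are $O(\log N)$ with high probability. For fixed $\delta$, direct enumeration takes time $N^{O(\log\log N)}$.

## 4 Optimality of the Factor and the Sampling Rate

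In this section we show that neither the factor nor the order of $p$ in Theorem 1 can be improved. Both results hold for an $\ell_2$ adversary in $\mathbb R^N$.

**Theorem 2 (The factor two is optimal).** *For every $\epsilon\in(0,1)$ there are $\delta,\beta>0$ such that, for large $N$ and $p\le(\log N)^{\beta-1}$, neither loss has a $(2-\epsilon,\delta)$-accurate estimator.*

**Theorem 3 (The rate is optimal).** *For every $\delta>0$ there is $c>0$ with the following property. For large $N$ and $p\le c/\log N$, there are two random datasets whose subsamples are within total variation distance $\delta$. With probability at least $1-\delta$, the first has $L(G)\le\delta N$ and the second has $L(G)\ge(\ell(1/2)-\delta)N$.*

Note that $\ell(1/2)N$ is the largest possible value of $L(G)$.

**From graphs to datasets:** It suffices to construct random bipartite graphs. If $G$ has adjacency matrix $A$, then $I+A/N$ is the Gram matrix of $N$ unit vectors in $\mathbb R^N$. Closed balls of radius $\frac12\sqrt{2-2/N}$ around two of these vectors meet exactly when the vertices are adjacent. Apply a uniformly random orthogonal map to all the vectors. The law of the retained vectors then depends only on their Gram matrix, and so only on the sampled graph.

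### 4.1 Two tools for indistinguishability

The proofs of the next two lemmas are in Appendix B. The first is a variant of Špalek's (2008) dual polynomial for the OR function.

**Lemma 4 (Matching moments).** *For $M\ge14$ and an integer $k\ge1$, there are finitely supported random variables $X_0\in[0,Mk^2]$ and $X_1\in[1,Mk^2]$ with the same moments of orders $1,\dots,k$. For $b\in\{0,1\}$ and all integers $j\ge1$,*

$$
\Pr(X_b=b)\ge1-7/M,\qquad \mathbb E(X_b+1)^j\le j!\,(4Mk)^j .
$$

We write $X_b(M,k)$ for these variables.

**Site models:** Each point has a class and an independent random type $\theta_v$ from a finite set. There are finitely many types $\sigma$ of *site*. Their numbers are independent Poisson variables with means $\rho(\sigma)$. Each point $v$ joins each site of type $\sigma$ independently with probability $w(\theta_v,\sigma)$. Points of opposite classes are adjacent if they share a site. A subsample of a site model is the same model on fewer points.

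For a set $B$ of at least two points, and a multiset $H$ of such sets, define

$$
\Lambda(B)=\sum_\sigma\rho(\sigma)\prod_{v\in B}w(\theta_v,\sigma),\qquad \tau(H)=\mathbb E\prod_{B\in H}\Lambda(B).
$$

The expectation is over the types, with the classes fixed. We call $H$ a *hypertree* if the incidence graph between its sets and their points is a tree.

**Lemma 5 (Small hypertrees suffice).** *Consider two site models on the same $m\le N$ points, with the same classes. Let $0<\zeta\le1/20$. Suppose that in both models, for all types and all $B$ with $|B|=a\ge2$,*

$$
2^a\Lambda(B)\le\zeta\,(a-1)!\,(16m)^{1-a}. \tag{2}
$$

*If the models have the same $\tau(H)$ for every hypertree with at most $\log N$ points, then their graphs are within total variation distance $e^{26\zeta}-1$.*

### 4.2 Two datasets built from random walks

We construct site models $b=0$ and $b=1$. In both, points can conflict at level $i$ when their walks meet at time $i$. Most such conflicts are *locked*: the two walks move together afterwards and end at the same position. In model $1$, typical points also have *free* conflicts, after which the walks move independently. Recognizing a free conflict requires information about later times, and only unusually large sites reveal that information.

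**Walks:** Fix $r>1$ and positive integers $J<Z$. Each point has a uniformly random class $y$ and a path $(z_0,\dots,z_J)$. The start takes each integer value $z\in[-Z,Z]$ with probability $c_rr^{yz}$, where $c_r$ normalizes. The increments are independent fair signs. Let $P_y$ be the law of the path.

For a simple random walk $S_0=0,S_1,\dots,S_J$, put $U=\mathbb E\,r^{S_J}$ and $W=\mathbb E\,r^{\max_iS_i}$. The reflection principle gives $\Pr(\max_iS_i=a)=\Pr(S_J=a)+\Pr(S_J=a+1)$ for $a\ge0$. Therefore

$$
W\ge(1+1/r)(U-1).
$$

Define

$$
l_0=\frac{c_rU}{2}\sum_{z\in\mathbb Z}F(r^z,r^{-z}),\qquad l_1=\frac{c_rW}{2}\sum_{|z|\le Z-J}F(r^z,r^{-z}).
$$

The series converges for both losses, and $U\to\infty$ as $J\to\infty$. Choose $r$ near $1$, then $J$ large, then $Z$ large, so that for both losses

$$
l_1>(2-\epsilon)\,l_0. \tag{3}
$$

**Parameters:** Fix a small $\gamma>0$ and $M\ge14(J+1)/\gamma$. Let $\beta=17^{-J-2}$. We may assume $p=(\log N)^{\beta-1}$, since smaller subsamples can be simulated. Starting with $k_J=1$, define in decreasing order of $i$

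$$
D_i=C_1k_i^6,\qquad M_i=C_2D_i,\qquad h_i=\Big\lfloor\frac1{C_3\,p\,k_i^{16}}\Big\rfloor,\qquad k_{i-1}=\Big\lceil\frac{\log N}{\min_{j\ge i}h_j}\Big\rceil .
$$

The large constants $C_1,C_2,C_3$ will be chosen in this order, and do not depend on $N$. Induction gives $k_i=O\big((\log N)^{17^{J-i}\beta}\big)$ and $h_i\to\infty$. All these parameters are bounded by powers of $\log N$.

**Weights:** In model $b$, each point has independent weights

$$
\xi_i(v)\sim\frac{X_b(M,k_i)}{2Mk_i^2},\qquad 0\le i\le J,
$$

independent of its class and path. This is the only difference between the models. Put $\alpha_{i,\rm free}(v)=\xi_i(v)$ and $\alpha_{i,\rm locked}(v)=1-\xi_i(v)$. For each kind $\chi\in\{\text{free},\text{locked}\}$, the mean $\bar\alpha_{i,\chi}$ is the same in both models and is at least $1/(2Mk_i^2)$.

**Sites:** A site has a level $i\in\{0,\dots,J\}$, a kind $\chi$, two paths $\omega_1,\omega_{-1}$, and a size $x$. We use two couplings of the path laws. The coupling $\Pi_{i,\rm free}$ is $P_1\otimes P_{-1}$. Under $\Pi_{i,\rm locked}$, the paths are independent up to time $i$ and have equal increments afterwards.

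A site of level $i$ is *active* if its two paths agree at time $i$. Let $\pi$ be the law of $X_1(M_i,h_i)+1/M_i$ for an active site, and of $X_0(M_i,h_i)+1/M_i$ for an inactive one. The mean number of sites of each type, and the probability that a point $v$ of class $y$ joins one, are

$$
\rho=ND_i\,\bar\alpha_{i,\chi}\,\Pi_{i,\chi}(\omega_1,\omega_{-1})\frac{\pi(x)}x,\qquad
w=\frac xN\cdot\frac{\alpha_{i,\chi}(v)}{\bar\alpha_{i,\chi}}\cdot\frac{\mathbf 1\{v\text{ has path }\omega_y\}}{P_y(\omega_y)}. \tag{4}
$$

For large $N$ we have $w\le1$.

### 4.3 Proof of optimality

**Lemma 6 (Separation of the losses).** *For suitable $C_1$ and $C_2$, model $1$ has $L(G)\ge(1-\gamma)l_1N-o(N)$ with probability $1-o(1)$. Model $0$ has $L(G)\le(l_0+12\gamma\log(1/\gamma))N+o(N)$ with probability at least $0.9-o(1)$.*

*Proof.* Consider model $1$. For $|z|\le Z-J$, let $\mathcal A_{i,z}$ consist of the class $1$ points whose path has minimum $z$, first attained at time $i$. Define $\mathcal B_{i,z}$ for class $-1$ using the maximum. Let $W_i$ be the contribution to $W$ from walks whose maximum is first attained at time $i$. By symmetry and the law of large numbers, with high probability

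$$
|\mathcal A_{i,z}|=\tfrac12c_rW_ir^zN+o(N),\qquad|\mathcal B_{i,z}|=\tfrac12c_rW_ir^{-z}N+o(N).
$$

Condition on the types. Take subsets of $\mathcal A_{i,z}$ and $\mathcal B_{i,z}$, each containing at least a fraction $\gamma$ of its set. Each subset has $\Omega(N)$ points with a common path, and the two paths agree at time $i$. The mean number of free level $i$ sites with these paths and with $x=1+1/M_i$ is $\Omega(ND_i/k_i^2)$. Every $\xi_i(v)$ is at least $1/(2Mk_i^2)$, so each such site meets both subsets with probability $\Omega(k_i^{-4})$.

For large $C_1$, the probability that no edge joins the subsets is therefore at most $e^{-N}$. There are at most $2^N$ pairs of subsets for each $(i,z)$. With high probability, every pair is joined.

Now take any $q$ feasible in (1). Apply this property to the points with the largest values of $q$, taking a fraction $\gamma$ of each set, rounded up. We obtain $q'+q''\le1$ such that $q_v\le q'$ on at least a fraction $1-\gamma$ of $\mathcal A_{i,z}$, and $q_v\le q''$ on at least a fraction $1-\gamma$ of $\mathcal B_{i,z}$. The two sets thus contribute at least $(1-\gamma)F(|\mathcal A_{i,z}|,|\mathcal B_{i,z}|)$. Summing over $(i,z)$ and using the homogeneity of $F$ proves the first claim.

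In model $0$, call a point *exceptional* if one of its weights $\xi_i$ is nonzero, or if it shares an inactive site with another point. The first event has probability at most $7(J+1)/M\le\gamma/2$. By (4), a point joins $D_i$ sites of level $i$ on average, their sizes have the laws $\pi$, and a site of size $x$ has at most $x$ other members on average. For an inactive site, $\mathbb E\min(1,x)\le8/M_i$. So the second event has probability at most $\sum_i8D_i/M_i\le\gamma/2$ for large $C_2$. With probability at least $0.9$, there are at most $10\gamma N$ exceptional points.

Every edge among the other points comes from an active locked site, so its ends have the same final position. The expected number of class $y$ points ending at $z$ is at most $\frac12c_rUr^{yz}N$. By the law of large numbers, the graph on these points has loss at most $l_0N+o(N)$. Multiply its optimal $q$ by $1-\gamma$, and give the exceptional points the value $\gamma$. The result is feasible for $G$. For small $\gamma$, the added loss is at most $12\gamma\log(1/\gamma)N$. ∎

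**Lemma 7 (Agreement on hypertrees).** *The two models have the same $\tau(H)$ for every hypertree $H$ with at most $\log N$ points.*

*Proof.* Split $\Lambda=\sum_i\Lambda_i$ by level and expand, so that each set in $H$ has a fixed level. We change the laws of the weights $\xi_i(v)$ from one model to the other, one pair $(v,i)$ at a time. Fix such a pair and root $H$ at $v$.

By (4), the term under consideration is a constant times the expectation of a product of factors. These factors are generated by the following process. The root receives its type from its own law. For each set $B$ of level $j$, with parent point $u$:

1. Draw a kind $\chi$ with probability $\alpha_{j,\chi}(u)$.
2. Draw two paths from $\Pi_{j,\chi}$, conditioned on the path for the class of $u$ being the path of $u$.
3. Give each child the path for its class, and independent weights. The law of its weight $\xi_j$ is tilted by $\alpha_{j,\chi}/\bar\alpha_{j,\chi}$.
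4. Record the factor $\mathbb E_\pi\,x^{|B|-1}$, with $\pi$ determined by whether the paths agree at time $j$.

Call $B$ *large* if $|B|-1>h_j$. The factor of any other set is a constant, by Lemma 4.

Given the type of $v$, the branches at $v$ are independent. Only those starting with a set of level $i$ depend on $\xi_i(v)$, and each of these contributes an affine function of it. We claim that this function is constant unless the branch contains a large set of level greater than $i$.

If the branch has no such set, its factors depend only on the paths up to time $i$. Define the *reduced type* of a point to be its path up to time $i$, together with its weights $\xi_j$ for $j<i$.

- Across a set of level $j<i$, the law of the truncated paths and of the children's reduced types depends only on the parent's reduced type. This is because a locked coupling copies each increment at the same time step.
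- Across a set of level $j\ge i$, the truncated path of the opposite class is drawn afresh, whichever kind is chosen. The children's weights below level $i$ are not tilted.

Thus the law of all truncated paths in the branch does not depend on the kind of its first set. This proves the claim.

A large set of level $j$ has more than $h_j$ children. So $H$ has at most $k_i$ large sets of level greater than $i$. The conditional expectation given the type of $v$ is therefore a polynomial of degree at most $k_i$ in $\xi_i(v)$. The two laws of $\xi_i(v)$ have equal moments up to this order. ∎

*Proof of Theorem 2.* With probability $1-o(1)$, the subsample has $m\le2pN$ points. Condition on $m$ and on the classes, whose law is the same in both models. By (4), $w\le C'k_i^2x/N$ at level $i$, for a constant $C'$. Lemma 4 gives, for $|B|=a$,

$$
\Lambda_i(B)\le ND_i\,(C'k_i^2/N)^a\,(a-1)!\,(4M_ih_i)^{a-1},
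$$

and hence

$$
\frac{2^a\Lambda_i(B)(16m)^{a-1}}{(a-1)!}\le2C'D_ik_i^2\,\big(256\,C'p\,k_i^2M_ih_i\big)^{a-1}.
$$

At $a=2$ the right side is $O(p\,h_ik_i^{16})=O(1/C_3)$. For large $C_3$ it decreases in $a$. So (2) holds with $\zeta$ as small as we wish. By Lemmas 5 and 7, the subsamples can be brought within total variation distance $0.1$.

Using (3), choose $\gamma$ and then $\delta<0.1$ so that

$$
l_0+12\gamma\log(1/\gamma)+\delta<\frac{(1-\gamma)\,l_1}{2-\epsilon}-\delta .
$$

By Lemma 6, thresholding a $(2-\epsilon,\delta)$-accurate estimator would distinguish the models with error probabilities summing to at most $0.1+2\delta+o(1)$. This contradicts the bound on total variation. ∎

*Proof of Theorem 3.* Use one level, with no paths or weights. In model $b$, let $\pi$ be the law of $X_b(M,\lceil\log N\rceil)+1/M$. Put $\rho=ND\pi(x)/x$ and $w=x/N$.

For a large constant $D$, the first argument of Lemma 6 applies to the two whole classes. It gives $L(G)\ge(\ell(1/2)-\delta)N$ with high probability in model $1$. In model $0$, the expected fraction of non-isolated points is at most $8D/M$. For a large constant $M$, we get $L(G)\le\delta N$ with probability at least $1-\delta/2$.

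Here $\Lambda(B)=DN^{1-a}\,\mathbb E_\pi x^{a-1}$ for $|B|=a$, which is the same in both models when $a\le\log N$. We may take $p=c/\log N$. For small $c$ and $m\le2pN$, Lemma 4 gives (2) with $\zeta$ as small as we wish. Lemma 5 completes the proof. ∎

## 5 Related Work

**Classifier-agnostic lower bounds.** Bhagoji et al. (2019) and Pydi and Jog (2020) characterize the optimal adversarial $0$–$1$ loss by optimal transport. Bhagoji et al. (2021) treat cross-entropy and report the subsampling effect studied here. Dai et al. (2023) and García Trillos and García Trillos (2025) extend such bounds to several classes, and Kim and Kwon (2026) prove central limit theorems for adversarial training. These works study the optimum of a given distribution or sample, whereas we optimize over all ways of using the sample.

**Estimating the unseen.** Logarithmic gains in sample size are known for entropy (Valiant and Valiant, 2011; Wu and Yang, 2016), the $L_1$ distance (Jiao et al., 2018) and the number of unseen species (Orlitsky et al., 2016). The first two cover our losses when there is no adversary. Polynomial approximation and moment matching come from this literature, and Theorem 3 follows its pattern.

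**Estimating matchings from samples.** The optimal $0$–$1$ loss is a matching number, so our theorems are also results on graph sampling. Assadi et al. (2017) obtain a factor of about $1/p$ from a vertex sample of rate $p$. At the rate considered here, Theorem 1 replaces a factor of order $\log N$ by $2$, up to the additive error. Klusowski and Wu (2020) study connected components in the same sampling model, with lower bounds based on matching small subgraph counts. Kapralov et al. (2020) study edge samples. Behnezhad (2021) obtains a factor of $2$ using adaptive queries to the whole graph, which a subsample does not permit.

**The matching polynomial.** Lemma 3 rests on theorems of Heilmann and Lieb (1972) and Godsil (1981). Abért et al. (2016) use these to study matchings in limits of bounded-degree graphs. The square-root dependence on the maximum degree also appears in Bayati et al. (2007).

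**Lower bounds for matching.** Hiding useful edges among decoys, and revealing the roles of vertices in stages, are ideas from streaming and query lower bounds (Goel et al., 2012; Kapralov, 2021; Behnezhad et al., 2023). Assadi, Jiang and Xiang (2026) use a construction based on random walks to show that the factor $2$ is optimal in single-pass semi-streaming. Those results restrict memory or queries. Theorem 2 requires two datasets whose entire subsamples have nearly the same law. For cross-entropy, it also requires a factor of $2$ across all relevant weightings of the classes at once.

## 6 Discussion

A sample can certify much more than the lower bound computed on it. Without assumptions, the reach of extrapolation is a factor of order $\log n$ in sample size, and its price at that range is exactly a factor of $2$ in the loss. A bound near zero on a sample is therefore weak evidence that a task admits a robust classifier.

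Our results are asymptotic and worst-case. The estimator has large constants and quasi-polynomial running time, and we have not evaluated it on benchmark data. The hard datasets have dimension $N$. We also do not determine the best factor at $p=(\log N)^{-\alpha}$ for a fixed $\alpha<1$, or treat more than two classes.

## A Proof of Lemma 3

Put $\Delta=2\log N/s$. Suppose $\Gamma$ has $n$ vertices and $m_j$ matchings of size $j$. Let $t_1,\dots,t_n$ be the roots of $\sum_j(-1)^jm_jt^{n-2j}$. We use two published facts.

- **Heilmann–Lieb.** The roots are real and lie in $[-2\sqrt\Delta,2\sqrt\Delta]$.
- **Godsil.** The sum $\sum_it_i^{2j}$ counts the closed tree-like walks of length $2j$ in $\Gamma$. Such a walk starts and ends with a one-vertex path. Each step either extends the current self-avoiding path by an edge or deletes its last edge.

**The statistic.** The roots are symmetric about zero, so $\sum_jm_j\lambda^j=\prod_i(1+\lambda t_i^2)^{1/2}$. Logarithmic differentiation gives

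$$
\mu_\lambda(\Gamma)=\sum_ig(t_i),\qquad g(t)=\frac{\lambda t^2}{2(1+\lambda t^2)}.
$$

The function $g$ is even and $\sqrt\lambda$-Lipschitz, with $g(0)=0$. By Jackson's theorem, some polynomial $f(t)=\sum_{j=1}^kc_jt^{2j}$ is within $\gamma$ of $g$ on $[-2\sqrt\Delta,2\sqrt\Delta]$, with $k=O(\sqrt{\lambda\Delta}/\gamma)$. For large $C_0$, this gives $k\le(\log N)/32$. Define

$$
\Phi(\Gamma[S])=\sum_{j=1}^kc_j\sum_{\omega}s^{-|\omega|}.
$$

The inner sum is over closed tree-like walks of length $2j$ in $\Gamma[S]$, and $|\omega|\le j+1$ is the number of distinct vertices visited. A walk in $\Gamma$ survives with probability $s^{|\omega|}$. Thus $\mathbb E\Phi=\sum_if(t_i)$, and the bias is at most $\gamma N$.

**The effect of one vertex.** We have $|f|\le1$ on $[-2\sqrt\Delta,2\sqrt\Delta]$. By Bernstein's growth inequality, a polynomial of degree $2k$ bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^{2k}\le6^k$ on the unit circle. Cauchy's estimate then gives $|c_j|(4\Delta)^j\le6^k$.

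A tree-like walk is determined by the sequence of endpoints of its paths. This sequence is a closed walk that becomes trivial when backtracking steps are cancelled, and so are all its cyclic shifts. In a graph of maximum degree $d$, at most $(4d)^j$ closed walks of length $2j$ with this property start at a given vertex. To see this, choose which steps move forward in the universal cover, and then choose their edges. Hence at most $2j(4d)^j$ closed tree-like walks of length $2j$ visit a given vertex.

Let $d$ be one more than the largest number of neighbors that a vertex of $\Gamma$ has in $S$. Adding a vertex to $S$ or deleting one changes $\Phi$ by at most

$$
\sum_{j=1}^k|c_j|\,2j(4d)^js^{-j-1}\le\frac{2k^26^k}{s}\Big(1+\frac d{s\Delta}\Big)^k\le\frac1s\exp\Big(4k+\frac{kd}{s\Delta}\Big).
$$

**The variance.** Since $s\Delta=2\log N$, we have $\mathbb Ee^d\le eN\,e^{(e-1)s\Delta}\le e^{4s\Delta}$. As $2k\le s\Delta$, Jensen's inequality gives $\mathbb Ee^{2kd/(s\Delta)}\le e^{8k}$. By the Efron–Stein inequality,

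$$
\operatorname{Var}\Phi\le Ns^{-2}e^{16k}\le N^{3/2}\log^2N\le\gamma^2N^2 .
$$

The last step uses $\log N\ge C_0/\gamma^2$, which follows from $s\le1$. Adding the bias completes the proof. ∎

## B Proofs for Section 4.1

### B.1 Proof of Lemma 4

Take the $k+2$ nodes $0,1,M,4M,\dots,k^2M$. Give each node $x$ a signed weight proportional to $\prod_{x'\ne x}(x-x')^{-1}$. These are the divided-difference weights, which annihilate polynomials of degree at most $k$.

Normalize the weight at $0$ to be $1$. The weight at $1$ is then $-\prod_{j=1}^kMj^2/(Mj^2-1)\le-1$. The weight at $Mj^2$ has absolute value

$$
\frac2{Mj^2-1}\cdot\frac{(k!)^2}{(k-j)!\,(k+j)!}\le\frac4{Mj^2}\,e^{-j^2/(2k)} .
$$

Since $\sum_j4/(Mj^2)\le7/M$, the positive and negative parts have a common mass in $[1,1+7/M]$. Normalize them to obtain the laws of $X_0$ and $X_1$. Their moments agree up to order $k$, and $\Pr(X_b=b)\ge1-7/M$.

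The displayed bound also gives $\mathbb E\,e^{(X_b+1)/(2Mk)}\le e^{1/28}(e^{1/28}+7/M)\le2$. Hence $\mathbb E(X_b+1)^j\le2\,j!\,(2Mk)^j\le j!\,(4Mk)^j$. ∎

### B.2 Proof of Lemma 5

We use a cluster expansion. Record the member set of every site with at least two members. The resulting multiset determines the graph, so it suffices to compare its two laws.

**Expanding the law.** Work with finite signed measures on such multisets. Multiplication is convolution under multiset union, and the norm is the $\ell_1$ norm. For $|A|\ge2$, let $[A]$ be the point mass at $\{A\}$. For $|A|\le1$, let $[A]$ be the unit. Put $\langle B\rangle=\sum_{A\subseteq B}(-1)^{|B\setminus A|}[A]$. Then $\|\langle B\rangle\|\le2^{|B|}$, and $\langle B\rangle=0$ when $|B|=1$.

Given the types, the record of one site of type $\sigma$ has law $\sum_B\langle B\rangle\prod_{v\in B}w(\theta_v,\sigma)$. The numbers of sites are Poisson, so the whole record has conditional law $\exp\big(\sum_{|B|\ge2}\Lambda(B)\langle B\rangle\big)$. Expanding and averaging over the types gives the absolutely convergent series

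$$
\sum_H\frac{\tau(H)}{H!}\prod_{B\in H}\langle B\rangle ,
$$

where $H!$ is the product of the factorials of the multiplicities in $H$.

The types are independent, so each term factors over the components of $H$. The law is therefore a sum, over partitions of the points, of products $\prod_I\psi(I)$ over the parts. Here $\psi(I)$ collects the connected $H$ with point set $I$, and is the unit when $|I|=1$.

For the second model, write $\psi'=\psi+(\psi'-\psi)$ and expand. Once the parts receiving $\psi'-\psi$ are fixed, the sum over partitions of the other points is the law of the first model on those points. That law has norm $1$. So the two laws differ in norm by at most

$$
\exp\Big(\sum_I\|\psi'(I)-\psi(I)\|\Big)-1 .
$$

Call a connected $H$ *bad* if it is not a hypertree or has more than $\log N$ points. Only bad $H$ contribute to $\psi'-\psi$. By (2), the sum in the exponent is at most $2\sum_{H\text{ bad}}\operatorname{wt}(H)$, where

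$$
\operatorname{wt}(H)=\frac1{H!}\prod_{B\in H}\zeta\,(|B|-1)!\,(16m)^{1-|B|}.
$$

**Counting bad terms.** For connected $H$, let $n(H)$ be its number of points. Let $g(H)$ be the number of edges of its incidence graph outside a spanning tree. We claim that, for each point $v$,

$$
\sum_{H\ni v}\operatorname{wt}(H)\,e^{n(H)}\big(m/n(H)\big)^{g(H)}\le e^{1+4\zeta}. \tag{5}
$$

The sum is over connected $H$ containing $v$, including the one-point term, which contributes $e$.

Choose a spanning tree of the incidence graph, rooted at $v$. Each set has one parent, some number $c$ of children, and some number $b$ of further members. The numbers $b$ sum to $g(H)$. For a fixed tree on $n$ points, summing over the further members of one set gives at most

$$
\sum_{b\ge0}\frac{n^b}{b!}\Big(\frac mn\Big)^b\zeta\,(c+b)!\,(16m)^{-c-b}
=\zeta\,c!\,(16m)^{-c}\Big(\frac{16}{15}\Big)^{c+1}\le2\zeta\,c!\,(8m)^{-c}.
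$$

It remains to sum over rooted trees with this weight per set and weight $e$ per point. Let $T_d$ be that sum over trees with at most $d$ generations of sets. Dropping the requirement that points be distinct, we get $T_0=e$ and

$$
T_{d+1}\le e\cdot\exp\Big(\sum_{c\ge0}\frac{m^c}{c!}\,2\zeta\,c!\,(8m)^{-c}\,T_d^c\Big).
$$

If $T_d\le4$, then $T_{d+1}\le e^{1+4\zeta}\le4$. Induction proves (5).

Subtract the one-point term from (5) and sum over $v$. This gives

$$
\sum_H\operatorname{wt}(H)\,n(H)\,e^{n(H)}\big(m/n(H)\big)^{g(H)}\le m\,e\,(e^{4\zeta}-1)\le13\zeta m .
$$

A bad $H$ has $g(H)\ge1$ or $n(H)>\log N$. In either case, the factor multiplying $\operatorname{wt}(H)$ is at least $m$. Hence $\sum_{H\text{ bad}}\operatorname{wt}(H)\le13\zeta$, and the two laws differ by at most $e^{26\zeta}-1$. ∎
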